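# A short convergence proof for the grid algorithm of Elster and Neumaier

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

The grid algorithm of Elster and Neumaier minimizes a function on a box using only noisy function values. For a twice continuously differentiable function and errors of size at most $\Delta$, they showed that the reduced gradient is $O(h+\Delta/h)$ whenever a grid of spacing $h$ is refined, and that it tends to zero along the refinements if there is no noise.

We obtain both results, with or without active bounds, from one chain of inequalities. The two inequalities that hold at a refinement add up to a finite difference formula for the derivative along a steepest feasible direction. No error estimate for the least squares model is needed.

**KEY WORDS:** bound constrained optimization, noisy functions, grid algorithm, least squares, finite differences.

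**MSC Classification:** 90C56, 90C30, 65K05

## 1 Introduction

This note concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=[a_1,b_1]\times\dots\times[a_n,b_n], \tag{1}$$

where $f$ is twice continuously differentiable on $\Omega$ and can be observed only through values $f^\sigma(x)$ with

$$|f^\sigma(x)-f(x)|\le\Delta. \tag{2}$$

The algorithm of Elster & Neumaier [4] searches a sequence of nested grids. Before passing to a finer grid, it fits a linear model to the values around the best point and tries the minimizer of this model. Their main result says that at each refinement the reduced gradient is $O(h+\Delta/h)$, where $h$ is the grid spacing ([4], Theorem 2), and that it converges to zero if $\Delta=0$ ([4], Theorem 1). They credit Glad & Goldstein [5] with the first bound of this kind.

The analysis in [4] first estimates the errors in the value and the gradient of the model by solving the normal equations. Convergence then follows from a lemma on predicted decrease and an argument by contradiction. The noisy bound has a separate proof, which sorts the gradient components by sign and is written out for the case without active bounds.

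We know of no later proof for this particular algorithm, but the modern theory of model-based methods supplies a shorter route in three steps. First, one bounds the error of the model, using a pseudoinverse or Lagrange polynomials. See Conn, Scheinberg & Vicente [2] and Roberts [8, Lemma 3.3] for regression, and Berahas, Cao & Scheinberg [1, Proposition 3.2] for simplex gradients with noise. Second, one deduces from the failed trial step that the model is nearly stationary. Third, one transfers this to $f$ by a perturbation lemma for the stationarity measure, as in Hough & Roberts [6, Lemma 2.2].

For direct search methods there is a more immediate argument; see Kolda, Lewis & Torczon [7, Theorem 3.3] and, for bounded noise, Diouane et al. [3]. It requires trial directions that positively span the feasible directions, and those of the grid algorithm need not do so.

The proof below replaces the three steps by one. At a refinement, the trial point is no better than the current point, and the model rates no feasible step better than the trial step. We add these two inequalities *before estimating anything*. The sum is a linear combination of observed values, and for affine data it equals a directional derivative. Taylor's formula then gives the theorem. Neither the gradient of the model nor a stationarity measure for the model enters the argument.

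The ingredients are known. Bounding the error of a linear formula through its exactness on polynomials is the classical device of Lebesgue and Peano, and it also underlies the model estimates just cited. The use of finiteness, both of each grid and of the set of local patterns, comes from Torczon [9] and from [4]. Comparing the best step for the model with the best step for the true gradient is also the idea of [6, Lemma 2.2]. Our contribution is to combine the inequalities into a single formula, which makes the intermediate estimates unnecessary.

Section 2 recalls the algorithm, and Section 3 contains the complete proof, which uses none of the results cited above. Section 4 illustrates the formula and makes the constant explicit; it is not needed for the proof.

## 2 The algorithm

As in [4], we rescale the variables so that $\Omega=[0,1]^n$. At level $k=1,2,\dots$ the spacing is $h=h_k=10^{-k}$ and the grid is $\Omega\cap h\mathbb Z^n$. All observed values are stored, and no point is evaluated twice. The *best grid point* is an evaluated point of the current grid with the smallest stored value. We switch off the stopping rules and assume exact arithmetic.

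**Phase I (start).** The starting point and some vertices of $\Omega$ are evaluated, and Phase II begins at level 1.

**Phase II (descent).** Each iteration uses a quadratic model to propose a grid point, which is evaluated if it is new. Phase III is called if the point is not new, or if progress has stalled. The way points are proposed plays no role below.

**Phase III (test for refinement).** Let $z$ be the best grid point. We describe points near $z$ by their scaled steps, and write

$$B=\{s\in[-1,1]^n \mid z+hs\in\Omega\},\qquad F(s)=f^\sigma(z+hs).$$

STEP 1. Evaluate coordinate neighbours of $z$, as far as necessary, until the set

$$D=\{d\in\{-1,0,1\}^n\mid z+hd\text{ has been evaluated}\}$$

affinely spans $\mathbb R^n$. Note that $0\in D$.

STEP 2. Compute the affine function $\hat F$ that fits $F$ on $D$ in the least squares sense.

STEP 3. Find a minimizer $u\in\{-1,0,1\}^n$ of $\hat F$ on $B$, and evaluate $z+hu$ if it is new. Such a minimizer exists because the vertices of $B$ lie in $\{-1,0,1\}^n$.

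STEP 4. Possibly evaluate one more grid point, proposed by the quadratic model.

As soon as one of these steps finds a value below $F(0)$, the best grid point is updated and Phase II resumes on the same grid. If none does, the grid is refined and Phase II resumes at the next level.

(In the February 1995 text of [4], Steps 2 and 4 of Phase III jump to the refinement step after an improvement. We read this as a misprint. The explanation following those steps, and the inequalities (42) and (46) in the proofs there, describe the rule given here.)

Thus, whenever the grid is refined,

$$F(u)-F(0)\ge0\qquad\text{and}\qquad \hat F(v)-\hat F(u)\ge 0\quad\text{for all }v\in B. \tag{3}$$

## 3 Convergence analysis

Let $g$ be the gradient of $f$, and put

$$\gamma=\max_{x\in\Omega}\sum_{i,j}|f''_{ij}(x)|.$$

The *reduced gradient*, whose zeros are the stationary points of (1), is given by

$$g^{red}_\nu(x)=\begin{cases}\min(g_\nu(x),0)&\text{if }x_\nu=0,\\ \max(g_\nu(x),0)&\text{if }x_\nu=1,\\ g_\nu(x)&\text{otherwise.}\end{cases} \tag{4}$$

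We measure it in the 1-norm, which after rescaling is the norm $\|\cdot\|_\Omega^*$ of [4].

**Proposition 1:** The grid is refined infinitely often.

**Proof:** Each iteration of Phase II evaluates a new grid point or calls Phase III. Each call of Phase III evaluates a new grid point or refines the grid. Since every grid is finite, every level ends. □

Let $z^k$ be the best grid point at the end of level $k$. The following statement comprises Theorems 1 and 2 of [4].

**Theorem 1:** Let $f$ be twice continuously differentiable on $\Omega$, and assume (2). There is a constant $C$, depending only on $n$, such that

$$\|g^{red}(z^k)\|_1\le C\Big(\gamma h_k+\frac{2\Delta}{h_k}\Big)\qquad\text{for all }k\ge1. \tag{5}$$

In particular, if $\Delta=0$ then $g^{red}(z^k)\to0$.

**Proof:** Consider the refinement with $z=z^k$ and $h=h_k$, and take $v=-\operatorname{sign}g^{red}(z)$ componentwise, with $\operatorname{sign}0=0$. By (4), $v$ does not point outward at any active bound. Since $z$ is a grid point, it follows that $v\in B$. Also by (4), $g(z)^tv=-\|g^{red}(z)\|_1$.

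For any function $\phi$ on $D\cup\{u\}$, let $\hat\phi$ be its affine least squares fit on $D$, and define

$$\lambda(\phi)=\big[\phi(u)-\phi(0)\big]+\big[\hat\phi(v)-\hat\phi(u)\big]. \tag{6}$$

Since $D$ affinely spans $\mathbb R^n$, the fit is unique and depends linearly on $\phi$. Hence $\lambda(\phi)=\sum_{d\in D\cup\{u\}}w_d\,\phi(d)$, with weights determined by $(D,u,v)$. There are only finitely many such triples in $\{-1,0,1\}^n$, so $\sum|w_d|\le 2C$ for a constant $C$ depending only on $n$.

We apply $\lambda$ to the data $F$ and to the Taylor polynomial $T(s)=f(z)+h\,g(z)^ts$. By (3), $\lambda(F)\ge0$. Since $T$ is affine, $\hat T=T$, and (6) telescopes to

$$\lambda(T)=T(v)-T(0)=-h\|g^{red}(z)\|_1.$$

By (2) and Taylor's formula, $|F-T|\le\Delta+\frac\gamma2h^2$ on $D\cup\{u\}$. Therefore

$$h\|g^{red}(z)\|_1=-\lambda(T)\le\lambda(F-T)\le 2C\Big(\Delta+\frac\gamma2h^2\Big),$$

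which is (5). The last assertion follows since $h_k\to0$. □

The further conclusions drawn in [4] are direct consequences.

**Corollary.** Under the assumptions of Theorem 1:

(i) If $\Delta=0$, the distance of $z^k$ from the set of stationary points tends to zero.

(ii) If $\Delta>0$, then $\|g^{red}(z^k)\|_1\le C\big(20\Delta+11\sqrt{2\gamma\Delta}\big)$ for at least one $k$.

**Proof:** (i) By (4), if $g^{red}_\nu(x)\neq0$ then $g^{red}_\nu=g_\nu$ near $x$ in $\Omega$. So $g^{red}$ is bounded away from zero near any nonstationary point, and such a point cannot be a limit point of the $z^k$. The claim follows since $\Omega$ is compact.

(ii) Take the first $k$ with $\gamma h_k^2\le2\Delta$, so that $\gamma h_k\le\sqrt{2\gamma\Delta}$. If $k=1$, then $2\Delta/h_k=20\Delta$. If $k>1$, then $2\Delta<\gamma(10h_k)^2$, and so $2\Delta/h_k<10\sqrt{2\gamma\Delta}$. Now use (5). □

Part (ii) is the limit accuracy $O(\Delta/h_0+\sqrt{\gamma\Delta})$ of [4], where $h_0=1$ is the size of the box.

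**Remark 1.** Second derivatives were used only to bound $F-T$. If $f$ is just continuously differentiable, put

$$\omega(h)=\max\{\|g(x)-g(y)\|_1 \mid x,y\in\Omega,\ \|x-y\|_\infty\le h\}.$$

Then $|F-T|\le\Delta+h\,\omega(h)$, and the same proof gives $\|g^{red}(z^k)\|_1\le2C(\omega(h_k)+\Delta/h_k)$. Thus convergence for $\Delta=0$ holds in this case, too.

## 4 Examples and the size of the constant

Let $n=2$, let $z$ be an interior point, and suppose that $F$ has the values $0,2,1$ on $D=\{(0,0),(1,0),(1,1)\}$. Then $\hat F(s)=2s_1-s_2$ and $u=(-1,1)$. All directions in $D\cup\{u\}$ lie in the half-plane $s_2\ge0$, so the direct search argument does not apply. If both components of $g(z)$ are positive, then $v=(-1,-1)$ and

$$\lambda(\phi)=\phi(-1,1)-\phi(0,0)+2\phi(1,0)-2\phi(1,1).$$

This is a difference formula for the derivative along $v$, a direction that need not have been sampled. Its weights have absolute sum 6, so (5) holds with $C=3$ at a refinement with this pattern.

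Next suppose that $D$ consists of $0$ and one signed unit vector for each coordinate. The second bracket in (6) is then a combination of $n$ one-sided differences with coefficients of size at most 2. Hence $C=2n+1$ suffices at such a refinement. For arbitrary patterns we have the following crude bound.

**Proposition 2:** Theorem 1 holds with $C=1+(n+1)(3n)^{n/2}$.

**Proof:** The weights of the first bracket in (6) have absolute sum at most 2. Let $X$ be the matrix with rows $(1,d^t)$, $d\in D$, and let $b=(0,(v-u)^t)^t$. The second bracket has the weight vector $p=X(X^tX)^{-1}b$, which is the solution of $X^tp=b$ with least Euclidean norm.

Choose a basis $d^1,\dots,d^n\in D$ of $\mathbb R^n$ and write $v-u=\sum c_id^i$. The determinant of the basis is a nonzero integer, so Cramer's rule and Hadamard's inequality give $|c_i|\le2n^{n/2}$. Placing the weights $c_i$ at $d^i$ and $-\sum c_i$ at $0$ gives a solution of the same system, with Euclidean norm at most $2(n+1)n^{n/2}$. Since $|D|\le3^n$, we obtain

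$$\|p\|_1\le3^{n/2}\|p\|_2\le2(n+1)(3n)^{n/2}.$$

Thus $\sum|w_d|\le2+2(n+1)(3n)^{n/2}$. □

## 5 Conclusions

At each refinement of the grid, a certain difference formula for the derivative along a steepest feasible direction is nonnegative on the observed values. For a twice continuously differentiable function with bounded noise, the error of this formula gives the bound of Elster and Neumaier on the reduced gradient. Their convergence theorem is the case $\Delta=0$.

The proof uses only two properties of least squares: the fit is linear in the data, and it reproduces affine functions. Theorem 1 therefore remains valid, with a possibly different constant, for any fitting rule that has these properties and is determined by the pattern $D$.
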